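\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\cD{\mathcal{D}}
\def\cU{\mathcal{U}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{conj}[thm]{Conjecture}

\begin{document}
\title[The Jones polynomial near 1 and crossing changes]{The Jones polynomial near 1, crossing changes, and connected sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the values of the Jones polynomial near $1$ give a lower bound on the number of crossing changes needed to unknot a diagram with a given number of local maxima. The bound can be arbitrarily large for 3-bridge knots that are ribbon, that are amphichiral, or that have trivial Alexander polynomial. It also survives in connected sums whose signatures cancel. For instance, unknotting the sum of a positive and a negative closed braid in such diagrams costs at least a definite fraction of the sum of their unknotting numbers. For positive knots, Montesinos knots, and their sums, with a bounded number of twist regions, we prove a matching upper bound. Our lower bound depends exponentially on the number of maxima, and we show that this cannot be avoided.
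\end{abstract}

\maketitle

\section{Introduction}

Let $K$ be a knot in $S^3$, and write $-K$ for its mirror image and $U$ for the unknot. Given a diagram $\cD$ of $K$, let $u(\cD)$ be the least number of its crossings that must be changed to produce $U$. Minimising over $\cD$ gives the \emph{unknotting number} $u(K)$. The \emph{Jones polynomial} $V_K(t) \in \Z[t^{\pm 1}]$ is normalised so that $V_U = 1$. See Lickorish~\cite{Lickorish} for background on both invariants.

\subsection{The Jones polynomial and the unknotting number.}
Little is known about how these invariants are related. Lickorish and Millett~\cite{LM} showed that $|V_K(e^{\pi i/3})| = 3^{d/2}$, where $d$ is the dimension of the first homology of the double branched cover with coefficients in $\mathbb{F}_3$. One has $u(K) \ge d$, and Traczyk~\cite{Traczyk} used the sign of this evaluation to gain one more crossing change in some cases; see also Jost and Lewark~\cite{JL}. Miyazawa~\cite{Miyazawa} and Stoimenow~\cite{Stoimenow-values} obtained obstructions to $u(K) = 1$ that involve $V_K$. None of these criteria can certify a value larger than the bridge number of $K$. Finitely many derivatives of $V_K$ at $1$ cannot even certify that $u(K) > 1$, by a theorem of Ohyama, Taniyama, and Yamada~\cite{OTY}.

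Applebaum, Blackwell, Davies, Edlich, Juh\'asz, Lackenby, Toma\v{s}ev, and Zheng~\cite{RL} trained machine learning models to find minimal unknotting sets in diagrams. The Jones polynomial was their most useful input, especially for connected sums, and the most salient features were its values near $t = 1$. They proposed that it carries information about unknotting that had not yet been observed. We identify such information, and it does lie near $t = 1$.

\begin{defn}
For a knot $K$, let
\[
\lambda(K) := \sup_{\theta > 0} \frac{\min\{\,|V_K(e^{i\theta}) - 1|,\, 1\,\}}{\theta}.
\]
\end{defn}

So $\lambda(K)$ measures how quickly $V_K$ moves away from $V_K(1) = 1$ along the unit circle.

For a diagram $\cD$, let $b(\cD)$ be the least number of local maxima with which it can be drawn in the plane. A closed $b$-braid and a $2b$-plat both have $b(\cD) \le b$, however many crossings they contain. The minimum of $b(\cD)$ over the diagrams of $K$ is the bridge number $b(K)$.

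\begin{defn}
Let $u_b(K)$ be the least $m$ for which there are knots $K = K_0, \dots, K_m = U$ such that each $K_j$ is obtained from $K_{j-1}$ by a crossing change in some diagram $\cD_j$ with $b(\cD_j) \le b$.
\end{defn}

Arbitrary isotopies are allowed between the crossing changes. We have $u(K) \le u_b(K) \le u(\cD)$ whenever $b(\cD) \le b$, and $u_b(K) = u(K)$ once $b$ is large enough in terms of $K$.

\begin{thm}\label{thm:main}
For every knot $K$, every $b \ge b(K)$, and every real $\theta$ with $|\theta| \le 2\pi/(b+1)$,
\[
|V_K(e^{i\theta}) - 1| \le 3 \cdot 2^{b-1}\, u_b(K)\, |\theta|.
\]
Furthermore, $\lambda(K) \le 3 \cdot 2^{b-1} u_b(K)$. In particular, every diagram $\cD$ of $K$ satisfies
\[
u(\cD) \ge \frac{\lambda(K)}{3 \cdot 2^{b(\cD) - 1}}.
\]
\end{thm}

The proof uses the unitarity of the Temperley--Lieb representations, due to Jones~\cite{Jones} and Wenzl~\cite{Wenzl}. Jones used unitarity to bound $|V_K|$ at roots of unity in terms of the braid index and the bridge number. We combine it with the observation that a crossing change is a small perturbation in the operator norm when $t$ is close to $1$.

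Let $a_2(K) = -V_K''(1)/6$ be the Casson invariant, and let $\deg V_K$ be the largest absolute value of an exponent appearing in $V_K$.

\begin{cor}\label{cor:casson}
For $b \ge b(K)$, we have $|a_2(K)| \le (b+1)\, 2^{b-1} \deg V_K \cdot u_b(K)$.
\end{cor}

\subsection{Knots that other invariants miss.}
The knots in the next theorem have bridge number at most three. Hence, their Alexander modules have two generators, and the knot Floer torsion order, which bounds $u$ by work of Alishahi and Eftekhary~\cite{AE}, is at most two~\cite{JMZ}. Their signatures vanish, and $|\tau|$, $|\nu|$, and $|s|/2$ are at most one.

\begin{thm}\label{thm:examples}
For every fixed $b \ge 3$, the invariant $u_b$ is unbounded on each of the following families.
\begin{enumerate}
\item The ribbon knots $T_{2,n} \# -T_{2,n}$ for odd $n \ge 3$, which have $\lambda \ge n/\pi$.
\item The pretzel knots $P(-2n-1, 4n+1, 4n+3)$. These have genus one and trivial Alexander polynomial, and $\lambda \ge (4n+1)/\pi$ for large $n$.
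\item The closures of the 3-braids $(\sigma_1 \sigma_2^{-1})^n$ for $n \ge 5$ not divisible by $3$. These are amphichiral and have $\lambda \ge \sqrt{n}/4$.
\end{enumerate}
\end{thm}

\subsection{Connected sums.}
Brittenham and Hermiller~\cite{BH1} showed that the unknotting number is not additive; see \cite{BH2} and \cite{DKT} for further examples. It is not known how far additivity can fail. As pointed out in \cite{RL}, nothing rules out in general that $u(K \# K') = 2$ while $u(K)$ and $u(K')$ are large. The natural candidates are sums in which the concordance invariants of the summands cancel. Our bound does not suffer from this cancellation.

\begin{thm}\label{thm:braids}
Let the knots $K$ and $K'$ be closures of positive braids on at most $n \ge 2$ strands. Then, for every $b \ge b(K \# -K')$,
\[
u_b(K \# -K') \ge \frac{u(K) + u(K')}{28\,(n-1)^2\,(b+1)\,2^b}.
\]
\end{thm}

The \emph{twist number} of a knot is the least number of twist regions in one of its diagrams. When this is bounded, there is no cancellation for summands of any type.

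\begin{thm}\label{thm:additive}
For every $r$, there is a constant $C_r$ such that, for all knots $K_1, \dots, K_r$ of twist number at most $r$,
\[
\lambda(K_1) + \dots + \lambda(K_r) \le C_r \big( \lambda(K_1 \# \cdots \# K_r) + 1 \big).
\]
\end{thm}

\subsection{An upper bound.}
For two large classes of knots, $\lambda$ also bounds the unknotting number from above. We say that a knot has \emph{type $r$} if it has a positive or a negative diagram with at most $r$ twist regions, or if it is a Montesinos knot described by continued fractions with at most $r$ entries in total. We count 2-bridge knots and $U$ as Montesinos knots.

\begin{thm}\label{thm:upper}
For every $r$, there are constants $b_r$ and $C_r'$ with the following property. If $K = K_1 \# \cdots \# K_r$ and each $K_j$ has type $r$, then both $u(K_1) + \dots + u(K_r)$ and $u_{b_r}(K)$ are at most $C_r'(\lambda(K) + 1)$.
\end{thm}

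Together with Theorem~\ref{thm:main}, this gives the following. For a non-trivial knot $K$ of this form and $b \ge b_r$,
\[
2^{-b-1}(\lambda(K) + 1) \le u_b(K) \le C_r'(\lambda(K) + 1).
\]
So the Jones polynomial determines $u_b(K)$ up to a factor that depends only on $r$ and $b$. It also follows that $u(K_1) + \dots + u(K_r) \le 2^{b+1} C_r'\, u_b(K)$.

\subsection{The dependence on the number of maxima.}
We emphasise that our lower bounds concern $u(\cD)$ and $u_b(K)$, and that we do not obtain a lower bound on $u(K)$ itself. In fact, $\lambda(K)$ alone cannot provide one, and an exponential factor in Theorem~\ref{thm:main} is necessary.

\begin{thm}\label{thm:sharp}
For every $m \ge 1$, there is a knot $K$ with a diagram $\cD$ such that $u(\cD) = 1$, $b(\cD) \le 2m + 3$, and $\lambda(K) \ge 7^{m/2} - 1$.
\end{thm}

These knots have large bridge number. This leaves room for the following, which we have not been able to prove.

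\begin{conj}
There is a function $C \colon \N \to \R$ such that $\lambda(K) \le C(b(K))\, u(K)$ for every knot $K$.
\end{conj}

\section{Some background on the Jones polynomial}

\subsection{The Kauffman bracket.}
For $|\theta| < \pi$, we set
\[
t := e^{i\theta}, \qquad A := i e^{-i\theta/4}, \qquad \delta := -A^2 - A^{-2} = 2\cos(\theta/2),
\]
so $t = A^{-4}$. Resolve each crossing of a diagram $\cD$ in the two possible ways, with the usual coefficients $A$ and $A^{-1}$, and replace each circle by a factor of $\delta$. The result is $\delta \langle \cD \rangle$, and Kauffman~\cite{Kauffman} showed that
\[
V_K(t) = (-A^3)^{-w(\cD)} \langle \cD \rangle,
\]
where $w(\cD)$ is the writhe. We will often distribute the first factor, giving $(-A^3)^{-\varepsilon}$ to each crossing of sign $\varepsilon$. We call this \emph{normalising} the crossing.

A tangle diagram with four ends resolves into a combination of the horizontal tangle $[0]$ and the vertical tangle $[\infty]$. Under the horizontal sum of tangles, these span an algebra with unit $1 = [0]$, in which $p := [\infty]/\delta$ is idempotent. If $T$ resolves to $xp + y(1-p)$, we call $(x,y)$ the \emph{coordinates} of $T$. They multiply under tangle sum. Let $\rho T$ be the rotation of $T$ through $\pi/2$, and let $N(T)$ be the numerator closure. Since $\rho$ exchanges $[0]$ and $[\infty]$, the tangle $\rho T$ has coordinates
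\begin{equation}\label{eqn:rotation}
\left( \frac{x + (\delta^2 - 1) y}{\delta},\ \frac{x - y}{\delta} \right),
\end{equation}
and
\begin{equation}\label{eqn:closure}
\langle N(T) \rangle = \frac{x + (\delta^2 - 1) y}{\delta}, \qquad \langle N(\rho T) \rangle = x.
\end{equation}

Let $[1]$ be the crossing that resolves to $A[0] + A^{-1}[\infty]$. Its coordinates are $(-A^{-3}, A) = A \cdot (-t, 1)$. A \emph{twist region} is a copy of an integer tangle $[n]$. After normalising its crossings, its coordinates are
\begin{equation}\label{eqn:twist}
\big( (-1)^n e^{3in\theta/2},\ e^{in\theta/2} \big) \qquad \text{or} \qquad \big( 1,\ (-1)^n e^{-in\theta} \big),
\end{equation}
according to whether its two strands are parallel or antiparallel.

\subsection{Unitarity.}
Let $H_m$ be the complex vector space spanned by the crossingless matchings of $2m$ points on a horizontal line by arcs below the line. Define a Hermitian form on $H_m$ by letting two matchings pair to $\delta^k$, where $k$ is the number of circles formed by one of them and the reflection of the other. The following is well known.

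\begin{lem}\label{lem:positive}
If $|\theta| < 2\pi/(b+1)$ and $m \le b$, then this form is positive definite.
\end{lem}

\begin{proof}
The Gram determinant is a product of powers of the Chebyshev polynomials $U_1(\delta), \dots, U_m(\delta)$, where $U_k(2\cos\varphi) = \sin((k+1)\varphi)/\sin\varphi$; see Di Francesco, Golinelli, and Guitter~\cite{DGG}. So it is non-zero for all real $\delta > 2\cos(\pi/(m+1))$. For large $\delta$, the Gram matrix is $\delta^m(I + O(\delta^{-1}))$, which is positive definite. The lemma follows by continuity.
\end{proof}

\subsection{The Casson invariant.}\label{sec:casson}
For every knot, $V_K(1) = 1$, $V_K'(1) = 0$, and $V_K''(1) = -6a_2(K)$. The invariant $a_2$ is additive under connected sum and is unchanged by mirroring. Polyak and Viro~\cite{PV} gave the following formula. Choose a base point on an oriented diagram of $K$. Then $a_2(K)$ is the sum of the products of the signs of $x$ and $y$, over the ordered pairs of crossings $(x,y)$ that are visited in the order
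\[
x \text{ over}, \quad y \text{ under}, \quad x \text{ under}, \quad y \text{ over}.
\]
We say that two crossings are \emph{interleaved} if their visits alternate around the knot. Only interleaved pairs contribute to the sum.

\section{Crossing changes}

\subsection{The lower bound.}

\begin{prop}\label{prop:lipschitz}
Suppose that $K'$ is obtained from $K$ by a crossing change in a diagram $\cD$ with $b(\cD) \le b$. Then
\[
|V_K(e^{i\theta}) - V_{K'}(e^{i\theta})| \le 3 \cdot 2^{b-1} |\theta|
\]
for $|\theta| \le 2\pi/(b+1)$. Furthermore, $|\lambda(K) - \lambda(K')| \le 3 \cdot 2^{b-1}$.
\end{prop}

\begin{proof}
By continuity, we can assume that $|\theta| < 2\pi/(b+1)$. Draw $\cD$ with $b' \le b$ maxima and $b'$ minima, so that these and the crossings occur at distinct heights. A generic horizontal line meets $\cD$ in at most $2b$ points. Reading $\cD$ upwards and normalising its crossings expresses $\delta V_K(t)$ as a composition of linear maps between the spaces $H_m$ for $m \le b$, starting and ending at $H_0 = \C$. These are Hilbert spaces by Lemma~\ref{lem:positive}.

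A minimum contributes a map $\cup_j \colon H_{m-1} \to H_m$ that inserts an arc, and a maximum contributes a map $\cap_j \colon H_m \to H_{m-1}$ that joins two adjacent points. By the definition of the form, $\cap_j$ is the adjoint of $\cup_j$. As $\cap_j \cup_j = \delta$, both have norm $\sqrt{\delta}$, and $p_j := \delta^{-1} \cup_j \cap_j$ is an orthogonal projection.

A normalised crossing contributes an operator $R = x p_j + y(1 - p_j)$, where $(x,y)$ is one of the pairs in \eqref{eqn:twist} with $n = \pm 1$. Both $x$ and $y$ have the form $\pm e^{ik\theta/2}$ with $|k| \le 3$. Hence, $R$ is unitary and
\[
\|R - R^{-1}\| \le \max_{|k| \le 3} 2\,|\sin(k\theta/2)| \le 3|\theta|.
\]
Changing the crossing replaces $R$ with $R^{-1}$ and leaves the other factors alone. So $\delta(V_K(t) - V_{K'}(t))$ is a composition of $R - R^{-1}$, some unitary maps, and $2b'$ maps of norm $\sqrt{\delta}$. This gives
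\[
|V_K(t) - V_{K'}(t)| \le 3|\theta|\, \delta^{b'-1} \le 3 \cdot 2^{b-1}|\theta|.
\]

Now compare the two quotients whose suprema are $\lambda(K)$ and $\lambda(K')$. For $\theta \le 2\pi/(b+1)$, they differ by at most $3 \cdot 2^{b-1}$ by the above. For larger $\theta$, both lie between $0$ and $(b+1)/(2\pi) \le 3 \cdot 2^{b-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:lipschitz} to each step of a sequence realising $u_b(K)$, and use that $V_U = 1$ and $\lambda(U) = 0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:casson}]
Videnskii's inequality~\cite[Section~5.1]{BE} implies that a trigonometric polynomial $g$ of degree at most $m$ satisfies
\[
|g'(0)| \le \frac{m}{\sin(\alpha/2)} \max_{|\theta| \le \alpha} |g(\theta)|
\]
for $0 < \alpha \le \pi$. The case of complex coefficients follows from the real one by multiplying $g$ by a unit scalar and taking real parts.

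We apply this to $g(\theta) := (V_K(e^{i\theta}) - 1)/(e^{i\theta} - 1)$, with $m = \deg V_K$ and $\alpha = 2\pi/(b+1)$. Here, $|g'(0)| = |V_K''(1)|/2 = 3|a_2(K)|$. As $|e^{i\theta} - 1| \ge 2|\theta|/\pi$ on $[-\alpha, \alpha]$, Theorem~\ref{thm:main} gives $|g| \le (3\pi/2)\, 2^{b-1} u_b(K)$ there. Finally, $\sin(\alpha/2) \ge 2/(b+1)$. Hence,
\[
|a_2(K)| \le \frac{\pi}{4}\,(b+1)\, 2^{b-1}\, m\, u_b(K). \qedhere
\]
\end{proof}

\subsection{Examples.}
If $|V_K(e^{i\theta}) - 1| \ge 1$ for some $\theta > 0$, then $\lambda(K) \ge 1/\theta$. So a single evaluation suffices for each family.

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
By Theorem~\ref{thm:main}, it is enough to prove the estimates on $\lambda$.

(1) By \eqref{eqn:closure} and \eqref{eqn:twist},
\[
V_{T_{2,n}}(e^{i\theta}) = \delta^{-1} e^{in\theta/2} \big( \delta^2 - 1 - e^{in\theta} \big).
\]
At $\theta = \pi/n$, this has modulus $\delta$. So the Jones polynomial of $T_{2,n} \# -T_{2,n}$ takes the value $\delta^2 \ge 3$ there.

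(2) Up to mirroring, the knot is $N(\rho[n_1] + \rho[n_2] + \rho[n_3])$ with $(n_1, n_2, n_3) = (-2n-1, 4n+1, 4n+3)$. Its Alexander polynomial is trivial because $n_1n_2 + n_2n_3 + n_3n_1 = -1$. All three twist regions are antiparallel, with coordinates $(1, X_j)$ for $X_j := -e^{-in_j\theta}$. Take $\theta = \pi/(4n+1)$. Then $X_2 = 1$, and \eqref{eqn:rotation} and \eqref{eqn:closure} give
\[
V(e^{i\theta}) = \delta^{-2} \big( 1 + (\delta^2 - 1)X_1 \big) \big( 1 + (\delta^2 - 1)X_3 \big).
\]
As $n \to \infty$, we have $\delta \to 2$, $X_1 \to -i$, and $X_3 \to 1$. So this value tends to $1 - 3i$.

(3) The closure of a 3-braid with exponent sum zero has Jones polynomial $t + t^{-1}$ plus the trace of its reduced Burau matrix~\cite{Jones}. The matrix of $\sigma_1\sigma_2^{-1}$ has determinant $1$ and trace $1 - t - t^{-1}$. Hence, for $\theta \in [0, 2\pi/3]$,
\[
V(e^{i\theta}) = 2\cos\theta + 2\cos(n\psi), \qquad \text{where } 2\cos\psi = 1 - 2\cos\theta,
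\]
and $\psi$ decreases from $2\pi/3$ to $0$ on this interval. Choose $\theta$ such that $n\psi \in 2\pi\Z$ and $0 < 2\pi/3 - \psi \le 4\pi/(3n)$. Then
\[
4\sin^2(\theta/2) = 2\cos\psi + 1 \le \frac{8\pi}{3n}.
\]
For $n \ge 5$, this implies that $\theta \le \pi/2$ and $\theta \le 4/\sqrt{n}$. At this point, $V(e^{i\theta}) = 2 + 2\cos\theta \ge 2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $C$ be a knot and let $K$ be its untwisted Whitehead double. Two antiparallel strands tied into $C$ with framing zero have normalised coordinates $(1, J_C)$. Here, $J_C$ is the coloured Jones polynomial for the 3-dimensional representation, normalised so that $J_U = 1$. So $V_K = 1 + \kappa \cdot (J_C - 1)$, where $\kappa$ depends only on the clasp. Replacing $J_C$ with $t^{\pm 2}$ corresponds to taking $C = U$ and adding a full twist, which for one of the two signs gives a trefoil. A trefoil has $|V(t) - 1| = |t-1|\,|t^3 - 1|$. Hence, $|\kappa| = |t^3 - 1|/|t + 1|$, and $|\kappa|/\theta \to 3/2$ as $\theta \to 0^+$.

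Write $\{k\} := \sin(k\theta/2)/\sin(\theta/2)$. The tensor square of the 3-dimensional representation has summands of quantum dimensions $1$, $\{3\}$, and $\{5\}$, on which a half twist acts by $t^2$, $-t$, and $t^{-1}$; see \cite[Chapter~14]{Lickorish}. So, for odd $n$,
\[
|J_{T_{2,n}}(t)| = \big| 1 - \{3\} t^{-n} + \{5\} t^{-3n} \big| \big/ |\{3\}|.
\]
At $\theta = 2\pi/(3n)$, this tends to $|2 - e^{-2\pi i/3}| = \sqrt{7}$ as $n \to \infty$.

Let $C$ be the sum of $m$ copies of $T_{2,n}$, so that $J_C = J_{T_{2,n}}^m$. At the same $\theta$, as $n \to \infty$, we have $V_K(e^{i\theta}) \to 1$ and
\[
\liminf_{n \to \infty} \frac{|V_K(e^{i\theta}) - 1|}{\theta} \ge \frac{3}{2} \big( 7^{m/2} - 1 \big).
\]
Hence, $\lambda(K) \ge 7^{m/2} - 1$ for large $n$. The knot $C$ is a closed $(m+1)$-braid. Doubling this diagram, correcting the framing, and inserting the clasp gives a diagram of $K$ with at most $2m + 3$ maxima. Changing one crossing of the clasp unknots it.
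\end{proof}

\section{Connected sums}

\subsection{Positive braids.}
We need a quadratic lower bound on the Casson invariant of a positive braid. Related estimates appear in the work of Stoimenow~\cite{Stoimenow-positive} and of Baader and Lewark~\cite{BL}. We include a short proof of the form that we use.

\begin{lem}\label{lem:quadratic}
Let the knot $K$ be the closure of a positive braid with $n \ge 2$ strands and $c$ crossings, and let $g := (c - n + 1)/2$. Then $a_2(K) \ge g^2/(4(n-1)^2)$.
\end{lem}

\begin{proof}
Consider the graph whose vertices are the crossings and whose edges are the interleaved pairs. Let $E$ be the number of edges. The oriented smoothing of $k$ pairwise non-interleaved crossings is a closed $n$-braid with $k+1$ components, so $k \le n-1$. By Tur\'an's theorem,
\[
E \ge \frac{c^2}{2(n-1)} - \frac{c}{2} = \frac{cg}{n-1}.
\]

The four visits to an interleaved pair $P$ divide the knot into four arcs. The pair contributes to the formula of Section~\ref{sec:casson} precisely when the base point lies in the arc between the two over-visits, and it then contributes $1$. Let $\ell(P)$ be the number of edges of the diagram in this arc. Summing over the $2c$ positions of the base point gives $2c\, a_2(K) = \sum_P \ell(P)$.

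The pair $P$ is determined by $\ell(P)$ and the over-visit at which the arc starts. So, for $s \ge 0$, at most $cs$ pairs have $\ell(P) \le s$. Therefore,
\[
2c\, a_2(K) \ge \int_0^{E/c} (E - cs)\, ds = \frac{E^2}{2c},
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:braids}]
Represent $K$ by a positive braid with the least possible number $n_0 \le n$ of strands. Let $c$ be its length, and set $g := (c - n_0 + 1)/2$. Then $u(K) \le g$; see Rudolph~\cite{Rudolph}. If some generator occurred only once, the diagram would be a connected sum, and could be redrawn as a positive braid with fewer strands. So $c \ge 2(n_0 - 1)$, and hence $c \le 4g$.

A Kauffman state with $j$ unoriented smoothings has at most $n_0 + j$ circles. So the exponents of $t$ that it contributes to $V_K$ lie within $(n_0 + j - 1)/2$ of $(c+j)/2$. Hence,
\[
\deg V_K \le (3c + n_0 - 1)/2 \le 7g.
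\]

Define $g'$ for $K'$ in the same way. Then $\deg V_{K \# -K'} \le 7(g + g')$. By Lemma~\ref{lem:quadratic},
\[
a_2(K \# -K') = a_2(K) + a_2(K') \ge \frac{(g + g')^2}{8(n-1)^2}.
\]
The result now follows from Corollary~\ref{cor:casson}.
\end{proof}

\subsection{Limits of Jones polynomials.}\label{sec:limits}
Replacing the twist regions $[n_1], \dots, [n_r]$ of a knot diagram with boxes, and recording the parity of each $n_j$, gives its \emph{template}. The template determines which regions are parallel. For each $r$, there are finitely many templates. In particular, $b(\cD)$ is bounded in terms of the number of twist regions of $\cD$, as each box can be drawn with its strands running vertically.

It is well known that the Jones polynomial splits into blocks under twisting; see Champanerkar and Kofman~\cite{CK}. We use the following form of this. Expanding each twist region by means of \eqref{eqn:twist} gives
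\begin{equation}\label{eqn:blocks}
V_K(e^{i\theta}) = \sum_{S \subseteq \{1, \dots, r\}} c_S(\theta)\, e^{i\omega_S\theta}.
\end{equation}
Here, $c_S(\theta)$ is an integral Laurent polynomial in $\delta$, and $\omega_S$ is a real linear form in $n_1, \dots, n_r$. Both depend only on $S$ and the template. Write $c_S := c_S(0)$. The functions $c_S(\theta)$ are even, so differentiating \eqref{eqn:blocks} at $\theta = 0$ gives
\begin{equation}\label{eqn:moments}
\sum_S c_S = 1, \qquad \sum_S c_S\, \omega_S = 0, \qquad \sum_S c_S\, \omega_S^2 = -6a_2(K) + \sum_S c_S''(0).
\end{equation}

The twist regions may have very different lengths, and the frequencies $\omega_S$ may nearly coincide. To deal with this, we fix a non-principal ultrafilter $\cU$ on $\N$ and a sequence of positive real numbers $N_k \to \infty$. By \emph{almost all $k$}, we mean all $k$ in some member of $\cU$. A real sequence $(x_k)$ is \emph{negligible} if $x_k/N_k \to 0$ along $\cU$.

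Let $\Omega$ be the vector space of all real sequences modulo the negligible ones. It is totally ordered, where a non-zero class is positive if its representatives are positive for almost all $k$. We write elements of the group ring $\C[\Omega]$ as finite sums $\sum_j c_j z^{\omega_j}$.

\begin{defn}
An element $f \in \C[\Omega]$ is a \emph{limit} of a sequence of knots $(K_k)$ if there are $c_1, \dots, c_m \in \C$, real sequences $(\omega_{j,k})_k$ with classes $\omega_j \in \Omega$, and a constant $C$ such that $f = \sum_j c_j z^{\omega_j}$ and
\[
\Big| V_{K_k}(e^{i\theta}) - \sum_j c_j e^{i\omega_{j,k}\theta} \Big| \le C\theta
\]
for almost all $k$ and all $\theta \in [0,1]$. The classes $\omega_j$ need not be distinct.
\end{defn}

If $f$ and $f'$ are limits of $(K_k)$ and $(K_k')$, then $ff'$ is a limit of $(K_k \# K_k')$. If the $K_k$ are given by diagrams with a bounded number of twist regions, then almost all of these have the same template. So $\sum_S c_S z^{\omega_S}$ is a limit by \eqref{eqn:blocks}. We call it the \emph{standard limit}.

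\begin{lem}\label{lem:limit}
Let $f$ be a limit of $(K_k)$. Then $(\lambda(K_k))$ is negligible if and only if $f = 1$.
\end{lem}

\begin{proof}
Write $f - 1 = \sum_{j=1}^m d_j z^{\alpha_j}$, where the $\alpha_j$ are distinct and the $d_j$ are non-zero. Choose representatives $(\alpha_{j,k})_k$, and let $g_k(\theta) := \sum_j d_j e^{i\alpha_{j,k}\theta}$. Since $|e^{ix\theta} - e^{iy\theta}| \le |x - y|\theta$, there is a negligible sequence $(\varepsilon_k)$ such that
\[
|V_{K_k}(e^{i\theta}) - 1 - g_k(\theta)| \le \varepsilon_k\theta
\]
for almost all $k$ and all $\theta \in [0,1]$. If $f = 1$, then $g_k = 0$, so $\lambda(K_k) \le \max\{\varepsilon_k, 1\}$, which is negligible.

Now suppose that $f \ne 1$. There is an $\eta > 0$ such that $|\alpha_{j,k} - \alpha_{1,k}| \ge \eta N_k$ for all $j > 1$ and almost all $k$. For $T > 0$, the mean of $g_k(\theta) e^{-i\alpha_{1,k}\theta}$ over $(0, T/N_k]$ therefore differs from $d_1$ by at most $2\sum_j |d_j|/(\eta T)$. Fix $T$ such that this is less than $|d_1|/2$. Then $|g_k(\theta_k)| \ge |d_1|/2$ for some $\theta_k \in (0, T/N_k]$. For almost all $k$, we have $\theta_k \le 1$ and $\varepsilon_k\theta_k \le |d_1|/4$. Hence,
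\[
\lambda(K_k) \ge \min\{|d_1|/4,\, 1\}\, N_k/T,
\]
which is not negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
If there is no such constant, then there are knots $K_{1,k}, \dots, K_{r,k}$ of twist number at most $r$ such that
\[
N_k := \sum_j \lambda(K_{j,k}) > k \big( \lambda(K_{1,k} \# \cdots \# K_{r,k}) + 1 \big).
\]
Let $f_j$ be the standard limit of $(K_{j,k})_k$. By Lemma~\ref{lem:limit}, we have $f_1 \cdots f_r = 1$. As $\Omega$ is ordered, highest terms multiply in $\C[\Omega]$, and so do lowest terms. Hence, each $f_j$ is a monomial $cz^\omega$. The first two identities in \eqref{eqn:moments} give $c = 1$ and $\omega = 0$. So each $(\lambda(K_{j,k}))_k$ is negligible by Lemma~\ref{lem:limit}. This contradicts the definition of $N_k$.
\end{proof}

\section{The upper bound}

We keep the notation of Section~\ref{sec:limits}. Theorem~\ref{thm:upper} will follow from the next result.

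\begin{prop}\label{prop:upper}
For every $r$, there is a $b$, depending only on $r$, with the following property. If the knots $K_k$ have type $r$ and $(\lambda(K_k))$ is negligible, then so is $(u_b(K_k))$.
\end{prop}

Every diagram that appears in the proof has a number of twist regions that is bounded in terms of $r$, and this determines $b$. Discrete data such as templates and signs are constant for almost all $k$, and we omit $k$ from the notation. A twist region is \emph{short} if its number of crossings is negligible, and is \emph{long} otherwise.

\subsection{Positive knots.}

\begin{proof}[Proof of Proposition~\ref{prop:upper} for positive and negative diagrams]
Both $\lambda$ and $u_b$ are unchanged by mirroring, so we can assume that the diagram $\cD$ is positive. Let $m_j$ be the number of crossings in its $j$th twist region, and regard each $\omega_S$ as a linear form in the $m_j$. We call two regions \emph{interleaved} if the knot passes through them alternately.

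Two crossings in the same region are interleaved precisely when the region is parallel. Two crossings in different regions are interleaved precisely when the regions are. Along a strand of a region, over- and under-crossings alternate. So the formula of Section~\ref{sec:casson} gives $a_2 = Q(m) + O(1 + \sum_j m_j)$, where
\[
Q(m) := \frac{1}{8} \sum_{j \text{ parallel}} m_j^2 + \frac{1}{4} \sum_{\{j,l\} \text{ interleaved}} m_j m_l.
\]
This holds for all positive $m_j$ of the given parities. Comparing it with the third identity in \eqref{eqn:moments}, we obtain the equality of quadratic forms
\[
\sum_S c_S\, \omega_S^2 = -6Q.
\]

Let $w_j \in \Omega$ be the class of $m_j$. It is positive for the long regions and zero for the short ones. So $0$ is not in the convex hull of the classes of the long regions, and there is a linear map $\varphi \colon \Omega \to \R$ that is positive on each of them. The standard limit is $1$ by Lemma~\ref{lem:limit}. Applying the linear map $z^\omega \mapsto \varphi(\omega)^2$ to it, we see that $Q$ vanishes on the vector $(\varphi(w_j))_j$. Hence, every long region is antiparallel, and no two long regions are interleaved.

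We claim that such a diagram can be unknotted without changing any crossing in a long region. We use induction on the number of long regions. If there are none, we make the diagram descending. Otherwise, since no two are interleaved, the two passes through some long region are joined by an arc $\gamma$ whose interior misses all long regions. This region is antiparallel, so $\gamma$ leaves it and returns to it at the same end. Choose the crossings along $\gamma$ so that it is descending and lies above the rest of the diagram. Then $\gamma$ can be isotoped to a short arc with no crossings, after which the region is removed by R1 moves. The inductive hypothesis applies to the diagram that remains, which proves the claim.

So $u(\cD)$ is at most the number of crossings in the short regions, which is negligible.
\end{proof}

\subsection{Montesinos knots.}
Define rational tangles recursively by $T(m_1) := [m_1]$ and
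\[
T(m_1, \dots, m_l) := \rho\, T(m_1, \dots, m_{l-1}) + [m_l].
\]
By Conway's theorem, this tangle is determined up to isotopy by the continued fraction $m_l - 1/(m_{l-1} - \cdots - 1/m_1)$; see Kauffman and Lambropoulou~\cite{KL}. A Montesinos knot is the numerator closure of a sum of such tangles. We say that a sequence of tangles $T(m_1, \dots, m_l)$ is \emph{reduced} if none of $m_1, \dots, m_{l-1}$ is negligible.

\begin{lem}\label{lem:reduce}
After a negligible number of crossing changes, a sequence of rational tangles with at most $r$ entries becomes either $[\infty]$ or a reduced sequence with at most $r$ entries.
\end{lem}

\begin{proof}
If $m_j$ is negligible for some $j < l$, change crossings in this region until $m_j \in \{0,1\}$. Then use one of the identities
\begin{align*}
T(\dots, a, 0, c, \dots) &= T(\dots, a + c, \dots), & T(0, c, m_3, \dots) &= T(m_3, \dots), \\
T(\dots, a, 1, c, \dots) &= T(\dots, a - 1, c - 1, \dots), & T(1, c, \dots) &= T(c - 1, \dots),
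\end{align*}
or $T(0, c) = [\infty]$. Each of these decreases the number of entries, so the process stops after at most $r$ steps.
\end{proof}

Consider a reduced sequence of the form $T(m_1, \dots, m_{l-1}, 0)$ with $l \ge 2$, and let $w_j \in \Omega$ be the class of $m_j$. Remove from its coordinates the factor $A^{m_j}$ contributed by each twist region, set $\delta = 2$, and replace $e^{im_j\theta}$ with $z^{w_j}$. This gives a pair $(x,y)$ of elements of $\Z[1/2][\Omega]$, which we call its \emph{limit coordinates}. By \eqref{eqn:rotation}, they are obtained from $(1,1)$ by the successive substitutions
\begin{equation}\label{eqn:step}
(x, y) \mapsto \left( \frac{\pm z^{w_j} x + 3y}{2},\ \frac{\pm z^{w_j} x - y}{2} \right)
\end{equation}
for $j = 1, \dots, l-1$, where the sign is $(-1)^{m_j}$.

\begin{lem}\label{lem:ends}
The limit coordinates $x$ and $y$ are non-zero. They have the same highest exponent and the same lowest exponent, and these two exponents differ. At one of them, the coefficient of $x$ is $-3$ times the coefficient of $y$.
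\end{lem}

\begin{proof}
Suppose that $x$ and $y$ are non-zero and have the same highest and the same lowest exponent, as is the case for $(1,1)$. If $w_j > 0$, then both entries on the right of \eqref{eqn:step} get their highest term from $z^{w_j}x$ alone, and their lowest term from $y$ alone. If $w_j < 0$, the roles of the two ends are exchanged. In both cases, the distance between the highest and the lowest exponent grows by $|w_j|$, and the ratio of the coefficients at the end that comes from $y$ is $-3$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper} for Montesinos knots]
By Proposition~\ref{prop:lipschitz}, the invariant $\lambda$ stays negligible whenever we apply Lemma~\ref{lem:reduce}. So, by Lemma~\ref{lem:limit}, every limit of each sequence of knots below is equal to $1$. The powers of $A$ that we removed, together with the writhe factor, contribute a term $\zeta z^\omega$ with $\zeta^4 = 1$ to such a limit.

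First, suppose that $K = N(\rho T)$ is a 2-bridge knot, where $T$ is rational with a bounded number of entries. Apply Lemma~\ref{lem:reduce} to $T$. The result is not $[\infty]$, since $K$ is connected, so it is a reduced $T(m_1, \dots, m_l)$. The last entry does not affect $N(\rho T)$, so we can take $m_l = 0$. If $l \ge 2$, then $\zeta z^\omega x$ is a limit by \eqref{eqn:closure}. It has at least two terms by Lemma~\ref{lem:ends}, which is a contradiction. So $l = 1$, and we have reached the unknot.

Now let $K = N(T_1 + \dots + T_q)$, and apply Lemma~\ref{lem:reduce} to each $T_j$. If one of them becomes $[\infty]$, then the knot becomes the connected sum of the 2-bridge knots $N(\rho T_j)$ for the other $j$. Each of these has negligible $\lambda$ by Theorem~\ref{thm:additive}, and we finish by applying the previous paragraph to each summand.

Otherwise, we use flypes to collect the last entries of the $T_j$ into a single twist region. After discarding copies of $[0]$ and renumbering, the knot is
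\[
N(T_1 + \dots + T_q + [m]),
\]
where each $T_j$ is reduced, has at least two entries, and ends in $0$. If $q \le 2$, this is a 2-bridge knot with a bounded number of entries, and we have dealt with that case.

It remains to rule out $q \ge 3$. Let $(x_j, y_j)$ be the limit coordinates of $T_j$, and let $w$ be the class of $m$. By \eqref{eqn:closure}, there is a limit of the form $\zeta z^\omega F$, where
\[
F := \frac{1}{2} \Big( \pm z^w \prod_j x_j + 3 \prod_j y_j \Big).
\]
As this limit is $1$, the only non-zero coefficient of $F$ is $\pm 1$. We obtain a contradiction by finding a non-zero coefficient of $F$ that lies in $3\,\Z[1/2]$.

By Lemma~\ref{lem:ends}, the two products have the same highest and the same lowest exponent. If $w \ne 0$, then one of the two extreme terms of $F$ comes from $\frac{3}{2}\prod_j y_j$ alone, and its coefficient is as required. Now suppose that $w = 0$. By the proof of Lemma~\ref{lem:ends}, the ratio of the coefficients of $x_j$ and $y_j$ is $-3$ at one end and $1$ at the other. Since $q \ge 3$, there is an end at which it is $-3$ for exactly $a \ge 2$ values of $j$. The coefficient of $F$ at that end is $(\pm 3^a + 3)/2$ times an extreme coefficient of $\prod_j y_j$. This is again a non-zero element of $3\,\Z[1/2]$.
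\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b$ be as in Proposition~\ref{prop:upper}. Then the ratio $u_b(K)/(\lambda(K) + 1)$ is bounded on knots of type $r$. Indeed, otherwise there would be such knots $K_k$ with $N_k := u_b(K_k) > k(\lambda(K_k) + 1)$, which contradicts the proposition.

Now let $K = K_1 \# \cdots \# K_r$ and $b_r := rb$. Unknotting the summands one at a time shows that $u_{b_r}(K) \le \sum_j u_b(K_j)$. We also have $\sum_j u(K_j) \le \sum_j u_b(K_j)$. By the previous paragraph, the right-hand side is at most a constant multiple of $\sum_j (\lambda(K_j) + 1)$. A knot of type $r$ has twist number at most $r$, so the result follows from Theorem~\ref{thm:additive}.
\end{proof}

\end{document}
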